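# Adversarially Robust Learning at the Standard Rademacher Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based Rademacher bounds show that a neural network can be learned from a number of examples that depends on neither its width nor its input dimension. The known guarantees for the adversarial loss are weaker: they pay for the width, the dimension, larger weight norms, or a dual combinatorial dimension. We show that a learner need not pay any of these prices. For every bounded class, every attack model and every convex Lipschitz loss, the average of adversarially trained predictors over random half-samples has robust excess risk bounded by the *standard* Rademacher complexity. The proof is an on-average stability argument in function space. For every scalar class, the bound is worst-case optimal up to a factor of 16 among learners that output mixtures. For Frobenius-bounded ReLU networks, it gives a size-independent rate $n^{-1/2}$ with an ensemble of $n$ networks. We also obtain robust margin bounds and, for strongly convex losses, high-probability fast rates equal to those of regression without an attacker.

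## 1 Introduction

Adversarial training (Madry et al. 2018) fits a predictor to the worst perturbation of each training input. The robust training loss can often be made small while the robust test loss stays large (Rice, Wong, and Kolter 2020). It is therefore important to know how many additional examples robustness requires.

Without an attacker, the excess risk of a class is controlled by its Rademacher complexity. For neural networks, this complexity is bounded by weight norms (Bartlett, Foster, and Telgarsky 2017; Golowich, Rakhlin, and Shamir 2018). Khim and Loh (2018) and Yin, Ramchandran, and Bartlett (2019) began the search for robust counterparts of such bounds. Xiao et al. (2024) state the goal as three requirements: a bound should cover deep networks, apply to the true adversarial loss, and match its standard counterpart. They meet these requirements for a bound based on entrywise $\ell_1$ norms. Their result does not give the size-independent Frobenius bound, and it leaves a general question.

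> Does a bound on the standard Rademacher complexity of a class imply that the class can be learned robustly at the same rate?

A proof by uniform convergence is impossible in this generality, because a robust empirical risk minimizer can fail completely (Montasser, Hanneke, and Srebro 2019).

In this paper, we answer the question affirmatively by bagging. We train on random half-samples and average the predictions. The expected robust risk of the average exceeds the robust training loss of its members by at most $2L$ times the standard Rademacher complexity, where $L$ is the Lipschitz constant of the loss. This holds for any training algorithm. The bound is data-dependent, and the attack enters the complexity term only through the set of inputs that it can reach.

Robustness is also compatible with fast rates. For strongly convex losses, we recover the entropy rates of Rakhlin, Sridharan, and Tsybakov (2017) under every attack, with high probability and without assuming that the class is convex or well specified.

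Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the general results, and Section 5 applies them to neural networks. Appendix A contains the full proofs.

## 2 Related Works

**Adversarial Rademacher Complexity.** The first bounds covered linear predictors or surrogate losses (Khim and Loh 2018; Yin, Ramchandran, and Bartlett 2019). Bounds for the true adversarial loss of networks carry extra factors of the width or the input dimension (Awasthi, Frank, and Mohri 2020; Mustafa, Lei, and Kloft 2022; Xiao et al. 2026), or use entrywise $\ell_1$ norms (Xiao et al. 2024). Those bounds hold uniformly over the class. Ours concern the output of a learner.

**Robust Learnability.** Montasser, Hanneke, and Srebro (2019) proved that VC classes are robustly learnable by an improper rule. Attias and Hanneke (2023) treated real-valued classes, with a sample complexity involving both the fat-shattering dimension and its dual. The dual dimension can be exponentially larger than the primal one. For binary classification, bagged robust minimizers have been reported to achieve sample complexity linear in the VC dimension (Montasser 2026, a preprint that we cite from memory). We therefore claim neither the idea of bagging robust minimizers nor any new result for binary VC classes. Our subject is real- and vector-valued prediction.

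**Algorithmic Stability.** Stability permits learning where uniform convergence fails (Shalev-Shwartz et al. 2010). Soloff, Barber, and Willett (2024a,b) showed that bagging (Breiman 1996) stabilizes arbitrary bounded algorithms, including algorithms with vector outputs. We use their covariance identity and bound the resulting sum by a Rademacher average. A related step appears in the work of Ivanisvili, van Handel, and Volberg (2020) on Enflo type. We pass from leave-one-out bounds to high probability by the method of Aden-Ali et al. (2023); see Dughmi, Kalayci, and York (2025) for an agnostic version.

**Fast Rates.** We use the star estimator of Audibert (2007) and the offset chaining argument of Liang, Rakhlin, and Sridharan (2015). Vijaykumar (2021) extended the analysis of this estimator to general curved losses. Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023) used a quadratic term to absorb martingale fluctuations in online-to-batch conversion, as we do for leave-one-out bounds.

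## 3 Preliminaries

### 3.1 Robust Risk

An example is a pair $z=(x,y)$ with $x\in\mathcal X$. An *attack* assigns a nonempty set $U(x)\subseteq\mathcal X$ to each input. No other condition is placed on these sets. A *predictor* is a function $f:\mathcal X\to[-b,b]^k$, and $\mathcal F$ is a nonempty class of predictors. A *mixture* of $\mathcal F$ is the pointwise expectation of a random element of $\mathcal F$.

Given a loss $\ell$, a distribution $\mathcal D$ and a sample $S=(z_1,\dots,z_n)$, define
$$
h(f,z)=\sup_{u\in U(x)}\ell(f(u),y),\qquad
\mathcal R_{\mathcal D}(f)=\mathbb E_{z\sim\mathcal D}\,h(f,z),\qquad
\mathcal R_S(f)=\frac1n\sum_{i=1}^n h(f,z_i).
$$
Write $\mathcal R^*=\inf_{f\in\mathcal F}\mathcal R_{\mathcal D}(f)$. We assume that all functions and suprema below are measurable and that $\ell(0,y)$ is integrable. The subsample indexed by $T\subseteq[n]$ is $S_T$, and $S^{-i}=S_{[n]\setminus\{i\}}$.

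### 3.2 Standard Rademacher Complexity

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $f_j$ denote the $j$-th output of $f$. Define
$$
\operatorname{Rad}_S=\sup_{u_i\in U(x_i),\ j_i\in[k]}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i f_{j_i}(u_i).
$$
Let $\operatorname{Rad}_n$ be the same expression with each $u_i$ ranging over $\mathcal X$, so that $\operatorname{Rad}_S\le\operatorname{Rad}_n$. For $k=1$, $\operatorname{Rad}_n$ is the usual worst-case Rademacher complexity.

The points $u_i$ are fixed before the signs are drawn and before $f$ is chosen. Standard Rademacher bounds therefore apply unchanged. In the adversarial Rademacher complexity, by contrast, the perturbed points depend on $f$.

## 4 Theoretical Results

### 4.1 Lipschitz Conditions

**Assumption 1.** For every $y$, the function $\ell(\cdot,y)$ is convex and $L$-Lipschitz with respect to $\|\cdot\|_\infty$ on $[-b,b]^k$.

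Examples include the absolute, hinge and logistic losses. Multiclass cross-entropy satisfies the assumption with $L=2$ for any number of classes. Put $\|f\|_x=\sup_{u\in U(x)}\|f(u)\|_\infty$.

**Lemma 2.** *Under Assumption 1, $h(\mathbb E f,z)\le\mathbb E\,h(f,z)$ for every random predictor $f$. Moreover, for all predictors $f$ and $g$,*
$$
|h(f,z)-h(g,z)|\le L\|f-g\|_x .
$$

The second statement is the function-space form of an observation of Liu et al. (2020). Wang, Liu, and Gao (2024) combine its parameter-space form with on-average stability.

### 4.2 The Bagged Learner

Let $\mathcal A$ be an algorithm that maps finite samples, including the empty one, to $\mathcal F$. It may be randomized. We assume that its output distribution does not depend on the order of the sample, which a random shuffle ensures.

For a sample $S$ of size $n$, let $T$ be a uniformly random subset of $[n]$. The symbol $\mathbb E_T$ also averages over the randomness of $\mathcal A$. Define
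$$
\bar{\mathcal A}(S)=\mathbb E_T\,\mathcal A(S_T),\qquad
\tau(S)=\frac2n\,\mathbb E_T\sum_{i\in T}h(\mathcal A(S_T),z_i).
$$
Thus $\tau(S)$ is the average robust loss of the members on their own training examples.

Call $\mathcal A$ a *$\rho$-minimizer* if it always minimizes the robust empirical risk over $\mathcal F$ to within $\rho$. Each index belongs to $T$ with probability $1/2$, so in this case
$$
\tau(S)\le\mathcal R_S(f)+\rho\qquad\text{for every }f\in\mathcal F. \tag{1}
$$

For high-probability statements, we take $n=2m$ and use the tail average
$$
\hat f=\frac1m\sum_{t=m+1}^{2m}\bar{\mathcal A}(z_1,\dots,z_{t-1}). \tag{2}
$$

**Theorem 3 (On-average stability).** *For every algorithm $\mathcal A$, every sample $S$ of size $n$, and every nonempty $I\subseteq[n]$,*
$$
\frac1{|I|}\sum_{i\in I}\big\|\bar{\mathcal A}(S)-\bar{\mathcal A}(S^{-i})\big\|_{x_i}\le\operatorname{Rad}_{S_I}.
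$$

**Proof sketch.** The effect of deleting $z_i$ equals the correlation of $\mathcal A(S_T)$ with the sign recording whether $i\in T$. The perturbation that maximizes this effect depends on $S$, but not on $T$. Summing over $i$ therefore gives a Rademacher average on fixed points.

### 4.3 Convex Losses

**Theorem 4.** *Suppose Assumption 1 holds. The following statements are true for every attack and every distribution.*

1. *For every algorithm $\mathcal A$,*
$$
\mathbb E_{S'\sim\mathcal D^{n-1}}\,\mathcal R_{\mathcal D}(\bar{\mathcal A}(S'))\le\mathbb E_{S\sim\mathcal D^n}\big[\tau(S)+2L\operatorname{Rad}_S\big].
$$
*For a $\rho$-minimizer, the right side is at most $\mathcal R^*+\rho+2L\operatorname{Rad}_n$.*

2. *For a $\rho$-minimizer, with probability at least $1-\delta$,*
$$
\mathcal R_{\mathcal D}(\hat f)\le\mathcal R^*+\rho+2L\operatorname{Rad}_m+20Lb\sqrt{\frac{\log(2/\delta)}m}.
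$$

**Proof sketch.** By convexity, the average of the members that saw $z_i$ has loss on $z_i$ no larger than their mean loss there. By Theorem 3, the average of the members that did not see $z_i$ is close to it throughout $U(x_i)$, on average over $i$. This bounds the leave-one-out loss. Two martingale inequalities then give the second statement.

**Remark 5.** Averaging matters even for convex classes, as an example of Shalev-Shwartz et al. (2010) shows. Take linear predictors of norm at most one, the loss $|p|$, and let $U(x)$ consist of the unit-ball vectors supported in $\operatorname{supp}(x)$. Let this support be a uniformly random subset of $[d]$, with $d\ge n2^n$. With high probability, some coordinate $j$ is absent from the sample. The basis vector $e_j$ is then an exact empirical minimizer with excess risk $1/2$. Bagging the same minimization rule gives expected excess risk at most $2/\sqrt n$.

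The complexity term in Theorem 4 is necessary for every scalar class.

**Theorem 6.** *Let $k=1$, $U(x)=\{x\}$, $y\in\{\pm1\}$ and $\ell(p,y)=-yp$. For every class $\mathcal F$ and every learner that maps $n$ examples to a mixture $g$ of $\mathcal F$,*
$$
\sup_{\mathcal D}\big(\mathbb E\,\mathcal R_{\mathcal D}(g)-\mathcal R^*\big)\ge\tfrac18\operatorname{Rad}_n .
$$

For such learners, the minimax excess risk under the worst attack and the worst convex $1$-Lipschitz loss thus lies between $\operatorname{Rad}_n/8$ and $2\operatorname{Rad}_n$.

**Remark 7.** Theorem 4 uses only the two conclusions of Lemma 2. It therefore also covers stochastic convex optimization over a compact convex set $W$, with losses that are $1$-Lipschitz in an arbitrary norm. Take $\mathcal X=U(x)$ to be the dual unit ball, and identify $w$ with $u\mapsto\langle w,u\rangle$. The minimax excess risk is again between $\operatorname{Rad}_n/8$ and $2\operatorname{Rad}_n$. The guarantees of mirror descent are instead governed by a martingale version of this complexity (Srebro, Sridharan, and Tewari 2011).

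### 4.4 Strongly Convex Losses

**Assumption 8.** We have $k=b=1$, and every $\ell(\cdot,y)$ is $L$-Lipschitz and $\mu$-strongly convex on $[-1,1]$.

The square loss with labels in $[-1,1]$ and the logistic loss both qualify.

As the base algorithm we now use the *robust star estimator*. It finds a minimizer $f_0$ of $\mathcal R_S$ over $\mathcal F$. It then returns a minimizer of $\mathcal R_S$ over
$$
\{sf_0+(1-s)f:\ s\in[0,1],\ f\in\mathcal F\}.
$$
We assume that these minima are attained. The output is a mixture of two elements of $\mathcal F$. When $\mathcal F$ is convex, this is ordinary robust empirical risk minimization.

Let $N(t)$ be the largest $t$-covering number of $\mathcal F$ in the empirical $L_2$ metric of at most $n$ points of $\mathcal X$, with centers in $\mathcal F$. It does not involve the attack. Put $H(t)=\log N(t)+\log(2/t)$ and
$$
r_n=\inf_{0<\alpha\le\beta\le1}\left\{\beta^2+\frac{H(\beta)}n+\alpha+\frac1{\sqrt n}\int_\alpha^\beta\sqrt{H(t)}\,dt\right\}.
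$$

**Theorem 9.** *Suppose Assumption 8 holds, and form $\hat f$ in (2) from the robust star estimator. For every attack and every distribution, with probability at least $1-\delta$,*
$$
\mathcal R_{\mathcal D}(\hat f)\le\mathcal R^*+C\left(r_n+\frac{\log(2/\delta)}n\right),
$$
*where $C$ depends only on $L$ and $\mu$.*

**Proof sketch.** For each $i$, we fix a nearly worst perturbation for the leave-one-out predictor. Strong convexity at these fixed points turns the Rademacher average into an offset average. The star estimator supplies an additional quadratic term, which absorbs the fluctuations of both martingales.

**Comparison.** Evaluating $r_n$ gives the following rates.

| Entropy $H(t)$ | Robust excess risk |
|---|---|
| $O(v\log(2/t))$, with $1\le v\le n$ | $O(v\log(en/v)/n)$ |
| $O(t^{-p})$, with $0<p<2$ | $O(n^{-2/(2+p)})$ |
| $O(t^{-p})$, with $p>2$ | $O(n^{-1/p})$ |

In the first row take $\beta=\sqrt{v/n}$, and in the others take $\beta=n^{-1/(2+p)}$. Let $\alpha\to0$ in the first two rows, and take $\alpha=n^{-1/p}$ in the third.

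These are the rates that Rakhlin, Sridharan, and Tsybakov (2017) obtain for the square loss without an attacker. The first two are known to be optimal in the worst case over classes with the stated entropy. The robust regression bounds of Attias and Hanneke (2023) include the dual fat-shattering dimension and are no faster than $n^{-1/2}$ for this agnostic problem.

### 4.5 Robust Classification Error

Let $k=1$ and $y\in\{\pm1\}$, and fix a margin $\gamma>0$. Clip each output of $\mathcal A$ to $[-\gamma,\gamma]$, and let $\bar f$ be the bagged clipped predictor on $n-1$ examples.

Let $c_\theta(u)=1$ if $\bar f(u)>\theta$, and $c_\theta(u)=-1$ otherwise. Define the robust error and the robust training margin error by
$$
\operatorname{err}(c)=\Pr\big[\exists u\in U(x):c(u)\ne y\big],\qquad
\tau_\gamma(S)=\frac2n\,\mathbb E_T\,\#\Big\{i\in T:\inf_{u\in U(x_i)}y_i\mathcal A(S_T)(u)<\gamma\Big\}.
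$$

**Corollary 10.** *Let $S\sim\mathcal D^n$. The following statements are true for every algorithm and every attack.*

1. *If $\theta$ is drawn once, uniformly from $[-\gamma,\gamma]$, then*
$$
\mathbb E\operatorname{err}(c_\theta)\le\mathbb E\,\tau_\gamma(S)+\frac{\mathbb E\operatorname{Rad}_S}{\gamma}.
$$
2. *If $\operatorname{Rad}_t\le\Lambda/\sqrt t$ for all $t\le n$, then*
$$
\mathbb E\operatorname{err}(c_0)\le4\,\mathbb E\,\tau_\gamma(S)+\frac{4\Lambda^2}{\gamma^2n}.
$$

The attacker knows $\theta$ in the first statement. When the members separate their training data with robust margin $\gamma$, the second gives a $1/n$ rate with no logarithmic factor.

## 5 Neural Networks

Consider scalar ReLU networks $x\mapsto W_K\phi(\cdots\phi(W_1x))$ on $\mathbb R^d$, of depth $K$ and arbitrary widths. Fix $M_1,\dots,M_K$ and put $P=\prod_jM_j$. We treat two classes.

- In $\mathcal F_2$, each $\|W_j\|_F\le M_j$, and $\mathcal X$ is the Euclidean ball of radius $R$.
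- In $\mathcal F_1$, each row of $W_j$ has $\ell_1$ norm at most $M_j$, and $\mathcal X=[-R,R]^d$.

For clean inputs of norm at most $R_0$ and an attack of radius $\epsilon$, take $R=R_0+\epsilon$. The norm is $\ell_2$ for $\mathcal F_2$ and $\ell_\infty$ for $\mathcal F_1$.

We replace the exact average (2) by $B$ independent training runs. Each run draws $t$ uniformly from $\{m+1,\dots,2m\}$ and trains on a uniformly random subset of $z_1,\dots,z_{t-1}$. Let $\hat f_B$ be the average of the resulting networks.

**Corollary 11.** *Suppose Assumption 1 holds with $b=RP$, and let $\mathcal A$ be a $\rho$-minimizer. There is a universal constant $C$ such that, for every attack and every distribution, with probability at least $1-\delta$,*
$$
\mathcal R_{\mathcal D}(\hat f_B)\le\mathcal R^*+\rho+CLRP\sqrt{\frac{K+\log(2/\delta)}n}
\qquad\text{for }\mathcal F_2\text{ and }B=n,
$$
$$
\mathcal R_{\mathcal D}(\hat f_B)\le\mathcal R^*+\rho+CLRP\sqrt{\frac{K+\log(2d/\delta)}n}
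\qquad\text{for }\mathcal F_1\text{ and }B=nd^2 .
$$

**Remark 12.** The learner is proper for $\mathcal F_1$: place the members in parallel and average their output rows. It is also proper for $\mathcal F_2$ when $K=2$: place them in parallel and divide both layers by $\sqrt B$.

**Comparison.** For $\mathcal F_2$ with width $w$ and an $\ell_2$ attack, the complexity terms are as follows.

- Xiao et al. (2026):
$$O\big(LRP\,w\sqrt{K\log K/n}\big).$$
- Xiao et al. (2024), with spectral norms $s_j$ and entrywise $\ell_1$ norms $a_j$:
$$\tilde O\Big(\frac{LR\prod_js_j}{\sqrt n}\Big(\sum_j(a_j/s_j)^{2/3}\Big)^{3/2}\Big).$$
- Corollary 11:
$$O\big(LRP\sqrt{K/n}\big).$$

For a $w\times w$ layer, $a_j$ can be as large as $wM_j$. Both earlier bounds therefore diverge with the width on this class. Ours is the standard bound of Golowich, Rakhlin, and Shamir (2018), with $R_0$ replaced by $R_0+\epsilon$.

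## 6 Conclusion

Every standard Rademacher bound that is valid on the perturbed inputs yields a robust learning guarantee of the same order for convex Lipschitz losses. The learner only averages adversarial training runs on random subsamples. Margin bounds and fast regression rates carry over as well.

**Limitations and future works.** We do not bound the adversarial Rademacher complexity or the generalization gap of a single training run. The guarantees involve the true robust training loss, which can be hard to minimize or certify. The ensembles in Corollary 11 have polynomial size, and we do not know the smallest number of runs that preserves the rate.

## Appendix A. Proofs

We use two elementary facts. First, $\operatorname{Rad}_t$ is nonincreasing in $t$, because a mean of $t$ terms is the average of its leave-one-out means. Second, $t\operatorname{Rad}_t$ is nondecreasing, by Jensen's inequality applied to the last sign.

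For a fixed sample $S$, set $\sigma_i=1$ if $i\in T$ and $\sigma_i=-1$ otherwise. These are independent uniform signs. Write
$$
g_T=\mathcal A(S_T),\qquad f^{+i}=\mathbb E_T[g_T\mid i\in T],\qquad f^{-i}=\mathbb E_T[g_T\mid i\notin T].
$$
Given $i\notin T$, the set $T$ is a uniformly random subset of the remaining indices. Hence
$$
f^{-i}=\bar{\mathcal A}(S^{-i}),\qquad
\bar{\mathcal A}(S)-f^{-i}=\tfrac12(f^{+i}-f^{-i})=\mathbb E_T[\sigma_ig_T]. \tag{3}
$$

### A.1 Proof of Lemma 2

For every $u\in U(x)$, Jensen's inequality gives
$$
\ell(\mathbb Ef(u),y)\le\mathbb E\,\ell(f(u),y)\le\mathbb E\,h(f,z).
$$
The Lipschitz condition gives
$$
\ell(f(u),y)\le\ell(g(u),y)+L\|f-g\|_x\le h(g,z)+L\|f-g\|_x .
$$
Take the supremum over $u$ in both displays, and exchange $f$ and $g$ in the second. ∎

### A.2 Proof of Theorem 3

For $i\in I$, fix $u_i\in U(x_i)$, $j_i\in[k]$ and $s_i\in\{\pm1\}$. By (3),
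$$
\begin{aligned}
\sum_{i\in I}s_i\big(\bar{\mathcal A}(S)-f^{-i}\big)_{j_i}(u_i)
&=\mathbb E_T\sum_{i\in I}\sigma_is_i\,(g_T)_{j_i}(u_i)\\
&\le\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i\in I}\sigma_is_if_{j_i}(u_i)
\ \le\ |I|\operatorname{Rad}_{S_I}.
\end{aligned}
$$
The last step holds because the products $\sigma_is_i$ are independent uniform signs. Now take the supremum over $(u_i,j_i,s_i)$ separately for each $i$. ∎

### A.3 Proof of Theorem 4

We begin with a lemma that will also serve for Theorem 9.

**Lemma 13.** *Suppose $|h(f,z)-h(g,z)|\le M$ for all predictors $f,g$ and all $z$. Fix $f^*\in\mathcal F$ and $0\le\kappa\le1/M$. Suppose that, for every sample $S$ of size $t\in\{m+1,\dots,2m\}$, the numbers $e_i=h(\bar{\mathcal A}(S^{-i}),z_i)-h(f^*,z_i)$ satisfy*
$$
\frac1t\sum_{i=1}^t(e_i+\kappa e_i^2)\le r. \tag{4}
$$
*Then, for each fixed $0<\lambda\le1/(4M)$, with probability at least $1-\delta$,*
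$$
\mathcal R_{\mathcal D}(\hat f)-\mathcal R_{\mathcal D}(f^*)\le r+(5\lambda-\kappa)_+M^2+\frac{2\log(2/\delta)}{\lambda m}.
$$

*Proof.* All sums run over $m<t\le2m$. Put
$$
X_t=h(\bar{\mathcal A}(z_1,\dots,z_{t-1}),z_t)-h(f^*,z_t),\qquad
\nu_t=\mathbb E[X_t\mid z_1,\dots,z_{t-1}].
$$
By Lemma 2, $\mathcal R_{\mathcal D}(\hat f)-\mathcal R_{\mathcal D}(f^*)\le\frac1m\sum\nu_t$. We will use the inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$.

Going forward in time,
$$
\mathbb E\big[e^{-\lambda X_t-\lambda^2X_t^2}\mid z_1,\dots,z_{t-1}\big]\le1-\lambda\nu_t\le e^{-\lambda\nu_t}.
$$
Iterated conditioning and Markov's inequality give, with probability at least $1-\delta/2$,
$$
\sum\nu_t\le\sum(X_t+\lambda X_t^2)+\frac{\log(2/\delta)}\lambda. \tag{5}
$$

Going backward, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2m}$. These $\sigma$-fields increase as $t$ decreases. Since $\bar{\mathcal A}$ is symmetric, $Y_t=X_t+\kappa X_t^2$ is $\mathcal G_{t-1}$-measurable.

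Given $\mathcal G_t$, the example $z_t$ is a uniform draw from the multiset. Thus (4) gives $\mathbb E[Y_t\mid\mathcal G_t]\le r$. Also $|Y_t|\le2|X_t|\le2M$, so
$$
\mathbb E\big[e^{\lambda Y_t-\lambda^2Y_t^2}\mid\mathcal G_t\big]\le e^{\lambda r}.
$$
It follows that, with probability at least $1-\delta/2$,
$$
\sum\big(X_t+(\kappa-4\lambda)X_t^2\big)\le\sum(Y_t-\lambda Y_t^2)\le mr+\frac{\log(2/\delta)}\lambda. \tag{6}
$$
Combine (5) and (6), use $X_t^2\le M^2$, and divide by $m$. ∎

We turn to the theorem. Lemma 2 and (3) give
$$
h(f^{-i},z_i)\le h(f^{+i},z_i)+L\|f^{+i}-f^{-i}\|_{x_i}
\le\mathbb E_T[h(g_T,z_i)\mid i\in T]+2L\|\bar{\mathcal A}(S)-f^{-i}\|_{x_i}.
$$
By Theorem 3, for every nonempty $I\subseteq[n]$,
$$
\sum_{i\in I}h(f^{-i},z_i)\le\sum_{i\in I}\mathbb E_T[h(g_T,z_i)\mid i\in T]+2L|I|\operatorname{Rad}_{S_I}. \tag{7}
$$
For $I=[n]$, the first sum on the right equals $n\tau(S)$. Therefore
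$$
\frac1n\sum_{i=1}^nh(\bar{\mathcal A}(S^{-i}),z_i)\le\tau(S)+2L\operatorname{Rad}_S. \tag{8}
$$
Take expectations over $S$. Since $z_i$ is independent of $S^{-i}$, this and (1) prove the first statement.

For the second statement, fix $f^*\in\mathcal F$. By (1) and (8), condition (4) holds with
$$
\kappa=0,\qquad M=2Lb,\qquad r=\rho+2L\operatorname{Rad}_m .
$$
If $\log(2/\delta)>m$, the claim is trivial, because the excess risk is at most $M$. Otherwise, take $\lambda=\frac1{4M}\sqrt{\log(2/\delta)/m}$. The last two terms in Lemma 13 then sum to at most $10M\sqrt{\log(2/\delta)/m}$.

Finally, let $\mathcal R_{\mathcal D}(f^*)$ decrease to $\mathcal R^*$. The corresponding failure events increase, so their union has probability at most $\delta$. ∎

### A.4 Proof of Theorem 6

Fix $u_1,\dots,u_n\in\mathcal X$, and put $a=\mathbb E_\sigma\sup_f\frac1n\sum_i\sigma_if(u_i)$. Let $v_1,\dots,v_{8n}$ list each $u_i$ eight times. Draw uniform signs $s_1,\dots,s_{8n}$, and let $\mathcal D_s$ be the law of $(v_j,s_j)$ for a uniformly random index $j$.

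Let $\xi_i$ be the sum of the eight signs attached to $u_i$. These variables are independent and symmetric, and $\mathbb E|\xi_i|=35/16\ge2$. Write them in distribution as $\sigma_i|\xi_i|$ and apply Jensen's inequality to the magnitudes. This gives
$$
\mathbb E_s[-\mathcal R^*]=\frac1{8n}\,\mathbb E\sup_f\sum_i\xi_if(u_i)\ge\frac a4 .
$$

Let $I$ be the set of indices $j$ drawn in the training sample. It is independent of $s$, and $|I|\le n$. Given $I$, the signs outside $I$ are independent of the output $g$. Since $g$ is a mixture of $\mathcal F$,
$$
\mathbb E[-\mathcal R_{\mathcal D_s}(g)]=\frac1{8n}\,\mathbb E\sum_{j\in I}s_jg(v_j)
\le\frac{\mathbb E\big[|I|\operatorname{Rad}_{|I|}\big]}{8n}\le\frac{\operatorname{Rad}_n}8 .
$$
Some $\mathcal D_s$ therefore has expected excess risk at least $a/4-\operatorname{Rad}_n/8$. Take the supremum over $u_1,\dots,u_n$. ∎

### A.5 Proof of Theorem 9

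The slopes of $\ell(\cdot,y)$ lie in $[-L,L]$ and increase by at least $2\mu$ across $[-1,1]$. Hence $\mu\le L$. Set
$$
M=\frac{2L^2}\mu,\qquad\kappa=\frac1{24M},\qquad\chi(a)=a+2\kappa a^2 .
$$
For each $y$, all losses and adversarial losses lie in one interval of length at most $2L\le M$. On $[-M,M]$, the function $\chi$ is increasing and $2$-Lipschitz. We need two lemmas.

**Lemma 14.** *Let $g$ be the robust star estimator on a sample $S$. For every $f^*\in\mathcal F$,*
$$
\sum_{z\in S}\chi\big(h(g,z)-h(f^*,z)\big)\le0 .
$$

*Proof.* The claim is trivial for the empty sample. Let
$$
\Phi(a,a')=\frac{a+a'}2-\frac{(a-a')^2}{4M}.
$$
Strong convexity and the Lipschitz condition give
$$
\ell\Big(\frac{p+q}2,y\Big)\le\frac{\ell(p,y)+\ell(q,y)}2-\frac\mu8(p-q)^2\le\Phi\big(\ell(p,y),\ell(q,y)\big).
$$
Where $|a-a'|\le M$, the function $\Phi$ is nondecreasing in both arguments. Taking suprema over $U(x)$ therefore yields
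$$
h\Big(\frac{f+f'}2,z\Big)\le\Phi\big(h(f,z),h(f',z)\big).
$$
With $D(f,f')^2=\frac1{|S|}\sum_{z\in S}(h(f,z)-h(f',z))^2$, we obtain
$$
\mathcal R_S\Big(\frac{f+f'}2\Big)\le\frac{\mathcal R_S(f)+\mathcal R_S(f')}2-\frac{D(f,f')^2}{4M}. \tag{9}
$$

Put $\Delta=\mathcal R_S(f^*)-\mathcal R_S(g)$. Both $(f_0+f^*)/2$ and $(f_0+g)/2$ are candidates in the second minimization, so each has empirical risk at least $\mathcal R_S(g)$. Apply (9) to each and use $\mathcal R_S(f_0)\le\mathcal R_S(f^*)$. This gives
$$
D(f_0,f^*)^2\le4M\Delta,\qquad D(f_0,g)^2\le2M\Delta .
$$
Hence $D(g,f^*)^2\le12M\Delta$. The sum in the lemma equals $|S|\big(-\Delta+D(g,f^*)^2/(12M)\big)$, which is nonpositive. ∎

**Lemma 15.** *Let $V\subseteq\mathbb R^t$, with the norm $\|v\|_t^2=\frac1t\sum_iv_i^2$. Suppose that, for every $s\in(0,1]$, $V$ has a $6Ls$-net of size at most $e^{2H(s)}$. Then, for $c>0$ and $0<\alpha\le\beta\le1$,*
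$$
\mathbb E_\sigma\sup_{v\in V}\frac1t\sum_i(\sigma_iv_i-cv_i^2)
\le\frac{2H(\beta)}{ct}+36cL^2\beta^2+C_0L\Big(\alpha+\frac1{\sqrt t}\int_\alpha^\beta\sqrt{H(s)}\,ds\Big),
$$
*where $C_0$ is universal.*

*Proof.* Let $\pi(v)$ be a nearest point to $v$ in the net at scale $6L\beta$. Since $\|v\|_t^2\ge\frac12\|\pi(v)\|_t^2-\|v-\pi(v)\|_t^2$, the left side is at most
$$
\frac1t\,\mathbb E\max_\pi\sum_i\Big(\sigma_i\pi_i-\frac c2\pi_i^2\Big)+36cL^2\beta^2+\mathbb E\sup_v\frac1t\sum_i\sigma_i\big(v-\pi(v)\big)_i .
$$
For each net point, $\mathbb E\exp\big(c\sum_i\sigma_i\pi_i-\frac{c^2}2\sum_i\pi_i^2\big)\le1$. Summing over the net and applying Jensen's inequality bounds the first term by $2H(\beta)/(ct)$.

The set $\{v-\pi(v):v\in V\}$ has radius at most $6L\beta$. For $s\le\beta$, it has a $6Ls$-net of size at most $e^{4H(s)}$, formed from differences of net points. Dudley's truncated entropy integral bounds the last term. ∎

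To prove the theorem, we verify (4). Fix $f^*\in\mathcal F$, a sample of size $t\in\{m+1,\dots,2m\}$, and $\iota>0$.

**Fixing the perturbations.** Choose $u_i\in U(x_i)$ such that $p_i=f^{-i}(u_i)$ satisfies
$$
h(f^{-i},z_i)\le\ell(p_i,y_i)+\iota .
$$
Let $\ell_i'\in[-L,L]$ be a subgradient of $\ell(\cdot,y_i)$ at $p_i$. None of these choices depends on $T$.

Put $w_i=p_i-g_T(u_i)$. By the definition of $f^{-i}$, we have $\mathbb E_T[w_i\mid i\notin T]=0$. Equivalently,
$$
\mathbb E_T\,w_i=\mathbb E_T\,\sigma_iw_i. \tag{10}
$$

**Splitting the excess loss.** Write $e_i=a_i+b_i$, where
$$
a_i=h(f^{-i},z_i)-h(g_T,z_i),\qquad b_i=h(g_T,z_i)-h(f^*,z_i).
$$
Then $e_i+\kappa e_i^2\le\chi(a_i)+\chi(b_i)$.

Let $\bar a_i=\ell(p_i,y_i)-\ell(g_T(u_i),y_i)$. We have $a_i\le\bar a_i+\iota$, so $\chi(a_i)\le\chi(\bar a_i)+2\iota$. Strong convexity gives $\bar a_i\le\ell_i'w_i-\frac\mu2w_i^2$, and the Lipschitz condition gives $2\kappa\bar a_i^2\le\frac\mu{24}w_i^2$. Therefore
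$$
e_i+\kappa e_i^2\le\ell_i'w_i-\frac\mu4w_i^2+\chi(b_i)+2\iota .
$$

Multiply this inequality by $1+\sigma_i\ge0$, sum over $i$, and take $\mathbb E_T$. The numbers $e_i$ do not depend on $T$. By Lemma 14,
$$
\sum_i(1+\sigma_i)\chi(b_i)=2\sum_{i\in T}\chi(b_i)\le0 .
$$
Using (10), we obtain
$$
\sum_i(e_i+\kappa e_i^2)\le2t\iota+\mathbb E_T\sum_i\Big(\sigma_i\psi_i(w_i)-\frac\mu4w_i^2\Big),\qquad
\psi_i(w)=2\ell_i'w-\frac\mu4w^2. \tag{11}
$$

**Chaining.** Each $\psi_i$ vanishes at zero and is $3L$-Lipschitz on $[-2,2]$. Thus $\frac\mu4w_i^2\ge c\,\psi_i(w_i)^2$ with $c=\mu/(36L^2)$.

Let $\mathcal F'$ be the set of convex combinations of two elements of $\mathcal F$. It contains every $g_T$. Define
$$
V=\big\{\big(\psi_i(p_i-g(u_i))\big)_{i\le t}:\ g\in\mathcal F'\big\}.
$$
This set does not depend on $T$.

Take an $s$-net of $\mathcal F$ on the points $u_1,\dots,u_t$, and an $(s/2)$-net of $[0,1]$ with at most $2/s$ mixing weights. Together they give a $2s$-net of $\mathcal F'$ of size at most $2N(s)^2/s\le e^{2H(s)}$. Its image is a $6Ls$-net of $V$.

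We may therefore apply Lemma 15 to (11). Let $\iota\to0$, use $t\ge n/2$, and optimize over $\alpha$ and $\beta$. This proves (4) with $r=C'r_n$, where $C'$ depends only on $L$ and $\mu$.

Lemma 13 with $\lambda=\kappa/5$ now gives, with probability at least $1-\delta$,
$$
\mathcal R_{\mathcal D}(\hat f)-\mathcal R_{\mathcal D}(f^*)\le C'r_n+\frac{10\log(2/\delta)}{\kappa m}.
$$
Let $\mathcal R_{\mathcal D}(f^*)$ decrease to $\mathcal R^*$ as in Section A.3. ∎

### A.6 Proof of Corollary 10

Use the loss $\ell(p,y)=(\gamma-yp)/(2\gamma)$ on $[-\gamma,\gamma]$. It is affine, takes values in $[0,1]$, and has $L=1/(2\gamma)$.

By the contraction principle, clipping does not increase the Rademacher complexity. A clipped member has adversarial loss zero on every example where its robust margin is at least $\gamma$. Hence the clipped algorithm satisfies $\tau(S)\le\tau_\gamma(S)$.

For fixed $\bar f$ and $z$,
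$$
\Pr_\theta\big[\exists u\in U(x):c_\theta(u)\ne y\big]=\frac{\gamma-\inf_{u\in U(x)}y\bar f(u)}{2\gamma}=h(\bar f,z).
$$
Thus $\mathbb E_\theta\operatorname{err}(c_\theta)=\mathcal R_{\mathcal D}(\bar f)$, and Theorem 4 proves the first statement.

For the second, let $I$ be the set of indices $i$ for which the classifier $c_0$ trained on $S^{-i}$ errs somewhere in $U(x_i)$. For these indices, $h(f^{-i},z_i)\ge1/2$. If $I$ is nonempty, then (7) and the nonnegativity of the loss give
$$
\frac{|I|}2\le n\tau_\gamma(S)+\frac{\Lambda\sqrt{|I|}}\gamma\le n\tau_\gamma(S)+\frac{|I|}4+\frac{\Lambda^2}{\gamma^2}.
$$
In all cases, $|I|\le4n\tau_\gamma(S)+4\Lambda^2/\gamma^2$. Finally, $\mathbb E|I|/n=\mathbb E\operatorname{err}(c_0)$. ∎

### A.7 Proof of Corollary 11

In both classes, $|f|\le RP$ on $\mathcal X$. Theorems 1 and 2 of Golowich, Rakhlin, and Shamir (2018) give
$$
\operatorname{Rad}_n\le CRP\sqrt{K/n}\quad\text{for }\mathcal F_2,\qquad
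\operatorname{Rad}_n\le CRP\sqrt{(K+\log d)/n}\quad\text{for }\mathcal F_1 .
$$
Theorem 4, applied with $\delta/2$, proves the stated bounds for $\hat f$.

It remains to compare $\hat f_B$ with $\hat f$. Condition on the sample. The members $g_1,\dots,g_B$ are independent and identically distributed, with mean $\hat f$. By Lemma 2,
$$
\mathcal R_{\mathcal D}(\hat f_B)\le\mathcal R_{\mathcal D}(\hat f)+LZ,\qquad Z=\sup_{u\in\mathcal X}|\hat f_B(u)-\hat f(u)|.
$$
Every member vanishes at $0\in\mathcal X$, so symmetrization gives
$$
\mathbb EZ\le\frac4B\,\mathbb E\sup_{u\in\mathcal X}\sum_{a=1}^B\sigma_ag_a(u).
$$

We use the following case of the vector-contraction inequality of Maurer (2016). If matrices $V_a$ satisfy $|g_a(u)-g_a(u')|\le\|V_a(u-u')\|_2$ for all $u,u'\in\mathcal X$, then
$$
\mathbb E_\sigma\sup_{u\in\mathcal X}\sum_a\sigma_ag_a(u)\le\sqrt2\,\mathbb E_\sigma\sup_{u\in\mathcal X}\sum_{a,j}\sigma_{aj}(V_au)_j ,
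$$
where the $\sigma_{aj}$ are independent uniform signs. By Cauchy–Schwarz, the right side is at most
$$
\sqrt2\,\sup_{u\in\mathcal X}\|u\|_2\,\Big(\sum_a\|V_a\|_F^2\Big)^{1/2}.
$$

For $\mathcal F_2$, take $V_a$ to be $M_2\cdots M_K$ times the first weight matrix of $g_a$. Then $\|V_a\|_F\le P$, and so $\mathbb EZ\le4\sqrt2\,RP/\sqrt B$.

For $\mathcal F_1$, every network is $P$-Lipschitz in $\ell_\infty$, and hence in $\ell_2$. Take $V_a=PI_d$. Since $\|u\|_2\le R\sqrt d$ on $\mathcal X$, we get $\mathbb EZ\le4\sqrt2\,RPd/\sqrt B$.

With the stated choices of $B$, both bounds equal $4\sqrt2\,RP/\sqrt n$. Replacing one member changes $Z$ by at most $2RP/B$. McDiarmid's inequality therefore gives, with probability at least $1-\delta/2$,
$$
Z\le\mathbb EZ+RP\sqrt{\frac{2\log(2/\delta)}B}.
$$
A union bound completes the proof. ∎
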